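\documentclass{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}

\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\PrD}[1]{\mathbf{P}_{#1}}
\newcommand{\HM}[2]{\mathbf{H}_{#1}^{\mathrm{Metric},#2}}
\newcommand{\Bool}{\mathrm{det}\{0,1\}}
\newcommand{\Real}{\mathrm{det}[0,1]}
\newcommand{\Rand}{\mathrm{rand}\{0,1\}}

\title{An Elementary Approach to Derandomizing Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Sk\'orski proved that deterministic boolean distinguishers suffice to define metric min-entropy, and that they do not suffice for R\'enyi entropy of any order $1\leqslant\alpha<\infty$. We give a short, self-contained proof of this theorem, including its quantitative separations. Our $n$-bit examples have metric entropy at least $k$, with zero error, against all boolean functions. Randomized circuits see less:
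\begin{enumerate}
\item For fixed $1<\alpha<\infty$ and $1\leqslant k\leqslant n-\frac1{\alpha-1}$, the gap is $\frac{\log k}{\alpha-1}-\bigO{1}$, at size $n+\bigO{k^2}$ and advantage $\Theta(k2^{-k(1-1/\alpha)})$. This gap is optimal up to an additive constant. The original bound was $\Omega(\log k)$, for $\alpha=2$.
\item For Shannon entropy and $k=n/4-2$, the gap is at least $n/16-4$, at advantage $1/16$. The circuit has $n+\bigO{1}$ gates and two coins. The original distinguisher had no size bound.
\end{enumerate}
For min-entropy, in its worst-case conditional form, we include the known threshold argument. We also show that its claimed extension to relaxed conditional entropy is false.
\end{abstract}

\section{Introduction}

A random variable has high HILL entropy \cite{HILL99} if one distribution of high entropy looks like it to every distinguisher. Metric entropy, introduced by Barak, Shaltiel and Wigderson \cite{BSW03}, lets that distribution depend on the distinguisher. The weaker notion is often easier to establish, and this has made it a standard tool in the study of leakage \cite{DP08,FR12}.

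\subsection{The derandomization problem}

For HILL entropy, the coins of a distinguisher can be fixed. For metric entropy this step is unavailable, since different coins may be answered by different distributions. The main theorem of \cite{Sko13}, which occupies Section~5 of that paper, shows that the outcome depends on the order of the entropy. For min-entropy, boolean circuits are as strong as real-valued ones. For every finite order $\alpha\geqslant1$ they are weaker. Starting from $k$ bits, the gap can be $\Omega(\log k)$ for collision entropy, and on $n$-bit strings it can be $\Omega(n)$ for Shannon entropy.

The positive half has a short proof by thresholding \cite{Sko13m,Sko13}. The work lies in the separations, for which the only proof we know is the original one. It first determines the largest probability $\gamma(d)$ that a distribution of entropy $k$ can give to $d$ points, and then studies the distribution with masses $\gamma(d)-\gamma(d-1)$. For Shannon entropy, $\gamma$ is defined implicitly by a transcendental equation. The proof differentiates it twice, estimates $\gamma'$, and bounds the entropy by an integral. It then obtains a distinguisher from a continuity bound for entropy and the conversion from metric to HILL entropy.

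\subsection{Our techniques}

We never compute $\gamma$. To fool a boolean function one needs just one suitable distribution, and we take $X$ averaged over each of the two sets on which the function is constant. This is easy to analyse for examples that leave a little slack. For Shannon entropy it suffices to mix a point mass with one uniform distribution. The distinguisher accepts a string with probability proportional to its description length, and is analysed as in the usual proof of Fano's inequality. For $\alpha>1$ we use masses of order $d^{-1/\alpha}$, the textbook sequence that lies in weak $\ell^\alpha$ but not in $\ell^\alpha$.

Three ingredients come from \cite{Sko13}: distributions with two values, masses given by the increments of a concave function, and the use of the Cauchy--Schwarz (here H\"older) inequality to analyse a distinguisher. The link between compression and distinguishing appears in \cite{BSW03}. A related phenomenon is the loss of divergence under tests with two outcomes, studied in \cite{BBGHS19,MH22} for R\'enyi divergences and in \cite{PJL22} for divergences such as Hellinger's. Our proofs use no result from any of these papers.

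\subsection{Our results and the organization of the paper}

Section~2 fixes the definitions and Section~3 contains our only lemma. Section~4 proves the four parts of the main theorem, in their original order.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Part & In \cite{Sko13} & Here\\ \hline
No gap for worst-case conditional min-entropy & Theorem 6 & Theorem \ref{thm:min}\\
A gap for every $1\leqslant\alpha<\infty$ (and $n\geqslant2$) & Corollary 7 & Theorem \ref{thm:all}\\
A logarithmic gap for collision entropy & Theorem 8, Corollary 8 & Theorem \ref{thm:renyi}, Corollary \ref{cor:collision}\\
A linear gap for Shannon entropy & Corollary 9 & Theorem \ref{thm:shannon}
\end{tabular}
\end{center}
Theorem~7 of \cite{Sko13} is meant to extend the first row to relaxed conditional entropy. That extension is false, and the Appendix gives a three-bit counterexample.

\section{Preliminaries}

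\paragraph{Information-theoretic notions.}
Logarithms are binary, and $U_A$ is the uniform distribution on $A$.

\begin{definition}[R\'enyi Entropy]
For $1<\alpha<\infty$ put $\Ent_\alpha(X)=-\frac1{\alpha-1}\log\sum_x\PrD{X}(x)^\alpha$. The limiting cases are the Shannon entropy $\Ent_1(X)=-\sum_x\PrD{X}(x)\log\PrD{X}(x)$ and the min-entropy $\Ent_\infty(X)=-\log\max_x\PrD{X}(x)$. Order $2$ is called collision entropy.
\end{definition}
If all masses of $X$ are at most $2^{-k}$, then $\Ent_\alpha(X)\geqslant k$. For $\alpha<\infty$ this inequality is strict as soon as one mass lies strictly between $0$ and $2^{-k}$.

\subsection{Computational Entropy}

\begin{definition}[Metric Entropy]
Let $\mathcal D$ be a class of functions $\{0,1\}^n\to[0,1]$ and let $\epsilon\geqslant0$. Then $\HM{\alpha}{\mathcal D,\epsilon}(X)$ is the largest $k$ with the following property: each $D\in\mathcal D$ admits some $Y\in\{0,1\}^n$ with $\Ent_\alpha(Y)\geqslant k$ and $|\E D(X)-\E D(Y)|\leqslant\epsilon$.
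\end{definition}

\begin{definition}[Conditional Metric Min-Entropy]
For $Z\in\{0,1\}^m$, the quantity $\HM{\infty}{\mathcal D,\epsilon}(X|Z)$ is defined likewise, with $D$ comparing $(X,Z)$ to a pair $(Y,Z)$ such that $\Ent_\infty(Y|Z=z)\geqslant k$ for all $z$ in the support of $Z$.
\end{definition}
Metric entropy is nondecreasing in $\epsilon$. It is at least $\Ent_\alpha(X)$, since $Y=X$ is allowed.

\subsection{Conventions}

We write $(\Bool,s)$, $(\Real,s)$ and $(\Rand,s)$ for deterministic boolean, deterministic real-valued and randomized boolean circuits with at most $s$ gates of fan-in two. Omitting $s$ removes the bound. A real-valued circuit outputs a binary expansion. A randomized circuit uses fair coins and is identified with its acceptance probability.

\section{A Sufficient Condition for Metric Entropy}

For $S\subseteq\{0,1\}^n$, let $X^S$ be obtained by averaging $\PrD{X}$ over $S$ and over $S^c$:
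\[
 \PrD{X^S}(x)=\frac{\PrD{X}(T)}{|T|}\qquad\text{for } x\in T,\quad T\in\{S,S^c\}.
\]

\begin{lemma}\label{lem:avg}
If $\Ent_\alpha(X^S)\geqslant k$ whenever $|S|<2^k$, then $\HM{\alpha}{\Bool,0}(X)\geqslant k$.
\end{lemma}
\begin{proof}
Given a boolean $D$, let $S$ be the smaller of $D^{-1}(0)$ and $D^{-1}(1)$. Then $\E D(X^S)=\E D(X)$, so we only need $\Ent_\alpha(X^S)\geqslant k$. For $|S|<2^k$ this is assumed. Otherwise both $S$ and $S^c$ have at least $2^k$ points, and all masses of $X^S$ are at most $2^{-k}$. \qed
\end{proof}

\section{Deterministic versus Randomized Distinguishers}

\subsection{Positive answer for min-entropy}

We include the threshold argument of \cite{Sko13m,Sko13} for completeness. It needs no Lagrange multipliers.

\begin{theorem}\label{thm:min}
Let $X\in\{0,1\}^n$, $Z\in\{0,1\}^m$ and $\epsilon\geqslant0$. For real-valued circuits with at most $b$ output bits,
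\[
 \HM{\infty}{\Bool,s+\bigO{b},\epsilon}(X|Z)\leqslant\HM{\infty}{\Real,s,\epsilon}(X|Z)\leqslant\HM{\infty}{\Bool,s,\epsilon}(X|Z).
\]
\end{theorem}
\begin{proof}
The second inequality is an inclusion of classes. Let $k$ be the leftmost quantity and let $D$ be real-valued of size $s$. Then $D=\int_0^1D_t\,dt$, where $D_t=\mathbf 1_{\{D>t\}}$ is boolean of size $s+\bigO{b}$.

Define $Y^+$ given $Z=z$ greedily: go through the strings $x$ in decreasing order of $D(x,z)$, giving each the mass $2^{-k}$, or whatever remains if that is less. Each set $\{x:D(x,z)>t\}$ is an initial segment of this order. Hence, among pairs with conditional min-entropy at least $k$, the pair $(Y^+,Z)$ maximizes $\E D_t$ for all $t$ at once. The reverse order gives a common minimizer $(Y^-,Z)$. By the choice of $k$,
\[
 \E D_t(Y^-,Z)-\epsilon\leqslant\E D_t(X,Z)\leqslant\E D_t(Y^+,Z)+\epsilon .
\]
Integrating gives the same inequalities for $D$. So some mixture $Y$ of $Y^-$ and $Y^+$ has $|\E D(X,Z)-\E D(Y,Z)|\leqslant\epsilon$, and its conditional masses are at most $2^{-k}$. \qed
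\end{proof}

\begin{remark}
Randomized circuits follow with the usual loss. By Hoeffding's inequality and a union bound, an average over $r=\bigO{(n+m)/\delta^2}$ fixed coin strings is within $\delta$ of the acceptance probability on every input. Thus $\HM{\infty}{\Rand,s,\epsilon+2\delta}(X|Z)\geqslant\HM{\infty}{\Bool,\bigO{rs},\epsilon}(X|Z)$.
\end{remark}

\subsection{Negative answer for finite orders}

Any sufficiently small perturbation of a flat distribution, within its support, already gives a gap.

\begin{theorem}\label{thm:all}
For $1\leqslant\alpha<\infty$ and every integer $1\leqslant k\leqslant n-1$, there are $X\in\{0,1\}^n$ and $\epsilon>0$ with
\[
 \HM{\alpha}{\Bool,0}(X)\geqslant k>\HM{\alpha}{\Rand,\epsilon}(X).
\]
\end{theorem}
\begin{proof}
Fix a set $A$ of size $2^k$ and let $|S|<2^k$. All masses of $(U_A)^S$ are at most $2^{-k}$. Those on $S^c$ lie strictly between $0$ and $2^{-k}$, because $S^c$ meets $A$ and $|S^c|>2^k$. So $\Ent_\alpha((U_A)^S)>k$. These finitely many strict inequalities persist for a non-uniform $X$ on $A$ close enough to $U_A$, and Lemma~\ref{lem:avg} gives the first claim.

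Since $X$ is not uniform on $A$, we can choose $\Ent_\alpha(X)<k'<k$. A linear functional strictly separates $\PrD{X}$ from the compact convex set $\{\PrD{Y}:\Ent_\alpha(Y)\geqslant k'\}$. Shift and scale its coefficients into $[0,1]$ and round them to sufficiently close dyadic rationals. They are then the acceptance probabilities of a randomized circuit that still separates strictly. Hence $\HM{\alpha}{\Rand,\epsilon}(X)\leqslant k'$ for some $\epsilon>0$. \qed
\end{proof}
This covers every $n\geqslant2$. For $n=1$ there is no gap, as the test $D(x)=x$ with zero error forces $\PrD{Y}=\PrD{X}$.

\paragraph{Orders above one: a logarithmic gap.}
In this part the implied constants depend only on $\alpha$.

\begin{theorem}\label{thm:renyi}
Let $1<\alpha<\infty$ and $1\leqslant k\leqslant n-\frac1{\alpha-1}$. There are $X\in\{0,1\}^n$ and $\epsilon=\Theta(k2^{-k(1-1/\alpha)})$ such that
\begin{enumerate}
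\item[(i)] $\HM{\alpha}{\Bool,0}(X)\geqslant k$,
\item[(ii)] $\Ent_\alpha(X)\leqslant\HM{\alpha}{\Rand,n+\bigO{k^2},\epsilon}(X)\leqslant k-\frac{\log k}{\alpha-1}+\bigO{1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\frac1\alpha+\frac1\beta=1$ and $K=\lceil2^{k+1/(\alpha-1)}\rceil\leqslant2^n$. Number the strings $1,\dots,2^n$ in lexicographic order, and put
\[
 \PrD{X}(d)=\left(\frac dK\right)^{1/\beta}-\left(\frac{d-1}K\right)^{1/\beta}\qquad\text{for } d=1,\dots,K.
\]
By concavity of $t^{1/\beta}$, these masses decrease and satisfy $\PrD{X}(d)\geqslant d^{-1/\alpha}/(\beta K^{1/\beta})$.

(i) The $|T|$ largest masses telescope, so $\PrD{X}(T)\leqslant(|T|/K)^{1/\beta}$ for every set $T$. Since $\alpha/\beta=\alpha-1$, every $S$ satisfies
\[
 \sum_x\PrD{X^S}(x)^\alpha=\sum_{\emptyset\neq T\in\{S,S^c\}}\frac{\PrD{X}(T)^\alpha}{|T|^{\alpha-1}}\leqslant\frac2{K^{\alpha-1}}\leqslant2^{-(\alpha-1)k},
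\]
and Lemma~\ref{lem:avg} applies.

(ii) For $d\leqslant K$ let $D(d)$ be $d^{-1/\beta}$ rounded down to a power of two, and let $D(d)=0$ for $d>K$. Put $h=\sum_{d\leqslant K}1/d=\Theta(k)$ and $\epsilon=h/(4\beta K^{1/\beta})$. Then
\[
 \E D(X)\geqslant\sum_{d\leqslant K}\frac{d^{-1/\beta}}2\cdot\frac{d^{-1/\alpha}}{\beta K^{1/\beta}}=2\epsilon .
\]
If $|\E D(X)-\E D(Y)|\leqslant\epsilon$, then H\"older's inequality gives
\[
 \epsilon\leqslant\E D(Y)\leqslant\|D\|_\beta\,\|\PrD{Y}\|_\alpha\leqslant h^{1/\beta}\,2^{-\Ent_\alpha(Y)/\beta}.
\]
Therefore
\[
 \Ent_\alpha(Y)\leqslant\log K-(\beta-1)\log h+\beta\log(4\beta)=k-\frac{\log k}{\alpha-1}+\bigO{1}.
\]
To realize $D$, accept $d$ if $d\leqslant K$ and coin number $i$ shows heads for every integer $i\geqslant0$ with $2^{\beta i}<d$. There are $\lceil(\log d)/\beta\rceil$ such $i$, so the acceptance probability is exactly $D(d)$. The circuit uses at most $n$ gates to check that all but the last $\lceil\log K\rceil$ bits vanish. It then compares those last bits with $\bigO{k}$ constants, using $\bigO{k^2}$ gates. \qed
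\end{proof}

Taking $\alpha=2$ gives the collision entropy separation, which \cite{Sko13} states for $k\leqslant n-2$, size $n+\mathrm{poly}(k)$ and the smaller advantage $\Theta(2^{-k})$.

\begin{corollary}\label{cor:collision}
For $1\leqslant k\leqslant n-1$, some $X\in\{0,1\}^n$ has $\HM{2}{\Bool,0}(X)\geqslant k$ and
\[
 \Ent_2(X)\leqslant\HM{2}{\Rand,n+\bigO{k^2},\Theta(k2^{-k/2})}(X)\leqslant k-\log k+\bigO{1}.
\]
In particular, $k=\lfloor\log n\rfloor$ gives a gap of $\log\log n-\bigO{1}$ at size $\bigO{n}$ and advantage $\Theta(n^{-1/2}\log n)$.
\end{corollary}

\begin{remark}
The gap in Theorem~\ref{thm:renyi} is optimal up to the additive constant. Let $X$ be any variable satisfying (i), with masses $p_1\geqslant p_2\geqslant\cdots$. Applying (i) and H\"older's inequality to the indicator of the $d$ heaviest points gives $dp_d\leqslant(d2^{-k})^{1/\beta}$, that is, $p_d^\alpha\leqslant2^{-(\alpha-1)k}/d$. Use this for $d\leqslant2^k$, and use $p_d\leqslant2^{-k}$ for $d>2^k$. We get $\sum_dp_d^\alpha\leqslant(k+2)2^{-(\alpha-1)k}$, so $\Ent_\alpha(X)\geqslant k-\frac{\log(k+2)}{\alpha-1}$.
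\end{remark}

\paragraph{Shannon entropy: a linear gap from two coins.}
The case that was hardest in \cite{Sko13} has the simplest example.

\begin{theorem}\label{thm:shannon}
For every $n\geqslant4$ there is $X\in\{0,1\}^n$ such that
\begin{enumerate}
\item[(i)] $\HM{1}{\Bool,0}(X)\geqslant n/4-2$,
\item[(ii)] $\HM{1}{\Rand,n+\bigO{1},1/16}(X)\leqslant3n/16+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=\lfloor n/4\rfloor-1$, and let $A$ consist of the $2^{k+1}$ strings that vanish outside the first $k+1$ positions. Let $X$ be $0^n$ with probability $1/2$, and uniform on $A$ otherwise.

(i) If $|S|<2^k$, then $S^c$ contains at least half of $A$, so $\PrD{X}(S^c)\geqslant1/4$. Counting only the points of $S^c$,
\[
 \Ent_1(X^S)\geqslant\PrD{X}(S^c)\log|S^c|\geqslant\frac{n-1}4\geqslant k,
\]
and Lemma~\ref{lem:avg} applies.

(ii) Let $D$ equal $0$ at $0^n$, $1/4$ on the rest of $A$, and $1$ outside $A$. This takes two coins and $n+\bigO{1}$ gates, and $\E D(X)\leqslant1/8$. Each of the three values $v$ is taken on at most $2^{nv}$ strings. Hence every $Y$ satisfies
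\[
 \Ent_1(Y)=\Ent_1(D(Y))+\Ent_1(Y\mid D(Y))\leqslant\log3+n\,\E D(Y),
\]
where $D(Y)\in\{0,\frac14,1\}$ is the acceptance probability. If $|\E D(X)-\E D(Y)|\leqslant1/16$, then $\E D(Y)\leqslant3/16$, and so $\Ent_1(Y)\leqslant3n/16+2$. \qed
\end{proof}
The gap is at least $n/32$ for $n\geqslant128$. Theorem~\ref{thm:all} handles the finitely many smaller lengths. So entropy $\Omega(n)$, gap $\Omega(n)$ and advantage $\Omega(1)$ hold with absolute constants for all $n\geqslant2$.

\begin{remark}
The appendix of \cite{Sko13} also treats smaller $k$, and our example adapts to this. For an integer $1\leqslant k\leqslant(n-1)/2$, take $|A|=2^{k+1}$ and give $U_A$ the weight $\lambda=2k/(n-1)$ instead of $1/2$. In the proof of (i) we now have $\PrD{X}(S^c)\geqslant\lambda/2$, so again $\HM{1}{\Bool,0}(X)\geqslant k$. On the other hand, $\Ent_1(X)\leqslant\lambda(k+1)+\lambda\log(e/\lambda)=\bigO{(k^2+k\log n)/n}$, which is the bound obtained there.
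\end{remark}

\section{Conclusions}

Separating boolean from randomized distinguishers does not require an exact description of metric entropy. A boolean function divides the strings into two sets, and averaging over them can add a great deal of entropy. For Shannon entropy a distinguisher with three values already exposes a linear gap. For each fixed order $1<\alpha<\infty$, a power law attains the largest possible gap up to an additive constant.

\appendix

\section{Relaxed Entropy Against Different Distinguishers}

Relaxed metric min-entropy compares $(X,Z)$ with any pair $(Y,Z')$ such that $\Ent_\infty(Y|Z'=z)\geqslant k$ for all $z$ in the support of $Z'$. The distribution of $Z'$ may differ from that of $Z$. As printed, Theorem~7 of \cite{Sko13} has real-valued circuits on both sides of its equality. The surrounding text asserts that boolean and real-valued circuits give the same relaxed entropy. This fails even if the boolean circuits are unbounded.

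\begin{proposition}
There are $X\in\{0,1\}^2$ and $Z\in\{0,1\}$ such that the relaxed metric min-entropy of $X$ given $Z$ is at least $1$ against all boolean functions with zero error, but is less than $1$ against real-valued circuits of constant size with any error $\epsilon<1/6$.
\end{proposition}
\begin{proof}
With probability $1/3$ let $Z=0$ and $X=00$. Otherwise let $Z=1$ and let $X$ be uniform. Call $(Y,Z')$ admissible if $\PrD{Y,Z'}(x,z)\leqslant\frac12\PrD{Z'}(z)$ for all $x,z$. Mixtures of admissible pairs are admissible.

Let $D$ be boolean and put $d=\max_z\sum_xD(x,z)$. Then $\E D(X,Z)\leqslant\min(1,\frac d3+\frac23\cdot\frac d4)=\min(1,\frac d2)$. An admissible pair attains this bound: fix $Z'$ at a maximizing $z$, and let $Y$ be uniform on two points where $D(\cdot,z)$ is largest. The same argument for $1-D$ gives an admissible pair on which $D$ has expectation at most $\E D(X,Z)$. A mixture of the two matches $\E D(X,Z)$ exactly.

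Now let $D(x,0)=\mathbf 1_{\{x=00\}}$ and $D(x,1)=1/2$. Then $\E D(X,Z)=2/3$. Every pair with conditional min-entropy at least $k$, where $k\leqslant1$, has $\E D(Y,Z')\leqslant2^{-k}$. So the relaxed entropy with error $\epsilon<1/6$ is at most $-\log(2/3-\epsilon)<1$. \qed
\end{proof}

\end{document}
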